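# Divided but Not Conquered: Semi-Flexible Allocation with Binary Multiplicities Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-flexible model of Przybylski, Żuk and Rzadca, the CPU load of an application can be divided between machines, but every instance occupies the application's full memory footprint. We ask what happens when applications are listed by type, with counts written in binary. Without division of load, this problem is in NP, because polynomially many machine configurations always suffice.

We show that dividing the load makes the problem PSPACE-complete. This holds on identical machines for every fixed memory capacity $Q\ge3$, while $Q\le2$ is in NP. We also construct feasible inputs in which every feasible allocation uses exponentially many machine configurations.

For applications with a common memory requirement, we trace the difficulty to the number of machine types. If this number is arbitrary, the problem is PSPACE-complete even with at most two instances per machine. If it is fixed, the problem is in NP, and it is polynomial when the number of application types is fixed as well.

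## I. Introduction

A cloud resource manager rarely needs to tell all of its applications apart. When requirements come from a catalogue of sizes, the workload is a short table that says how many applications of each type there are. One would like the allocation to be a short table too: a few machine configurations, and the number of machines that use each.

If every application runs as a single instance, such a table always exists, by a theorem of Eisenbrand and Shmonin [2]. Przybylski, Żuk and Rzadca [1] study a more flexible model, in which the manager may start several instances of an application and divide its load between them. They prove NP-hardness in general. For identical applications, their Algorithm 2 finds the optimal number of machines by a binary search that never lists the applications.

Short descriptions are thus available for many types without division, and for one type with division. In this paper we ask whether they remain available for many types with division. They do not, unless NP = PSPACE. A machine shared by two divided applications passes a number from one to the other, namely the capacity that the first leaves unused. A tree of such machines can evaluate a quantified formula.

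Our contributions, all for multiplicities written in binary, are as follows.

- For a common memory requirement and $e$ machine types, we show that every feasible input has an allocation built from at most $e$ nested layers of pooled identical machines. Hence feasibility is in NP for fixed $e$, and polynomial if the number of application types is also fixed (Sect. III).
- For a common memory requirement and arbitrary $e$, we prove PSPACE-completeness with at most two instances per machine (Sect. IV).
- For identical machines, as in [1], we prove that the decision version of both packing and balancing is PSPACE-complete. Memory capacity $3$ and memory requirements $1$ and $2$ suffice, while capacity $2$ is in NP (Sect. V-A).
- We give feasible inputs on identical machines, with $O(k)$ types and $O(k^2)$-bit numbers, that need $2^{\Omega(k)}$ machine configurations. This bound is unconditional (Sect. V-B).

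## II. Problem description

An *input* consists of $d$ application types and $e$ machine types. There are $n_i$ applications of type $i$, each with load $p_i$ and memory requirement $q_i$. There are $m_\tau$ machines of type $\tau$, each with CPU capacity $P_\tau$ and memory capacity $Q_\tau$. All these numbers are positive integers written in binary. We write $\Delta$ for the total number of applications and machines, and we also index the parameters by individual applications $A$ and machines $M$.

An *allocation* consists of real numbers $p_{AM}\ge0$. If $p_{AM}>0$, then $M$ *hosts an instance* of $A$ with load $p_{AM}$. The allocation is *feasible* if:

- every load is processed, i.e. $\sum_M p_{AM}=p_A$ for each $A$;
- CPU capacities are respected, i.e. $\sum_A p_{AM}\le P_M$ for each $M$;
- memory capacities are respected, i.e. $\sum_{A:\,p_{AM}>0}q_A\le Q_M$ for each $M$.

ALLOCATION is the problem of deciding whether a feasible allocation exists. The model of [1] is the case $e=1$, where we write $P$, $Q$ and $m$. In that case ALLOCATION is the decision version of both objectives of [1]: minimizing the number of machines, and minimizing the maximum CPU usage. The *configuration* of a machine lists the types and loads of its instances.

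The *graph* of an allocation joins each machine to the applications it hosts. The following observation is standard (cf. [3], [4]).

**Lemma 1.** *A feasible input has a feasible allocation with integer loads whose graph is a forest.*

*Proof.* Take a feasible allocation and require its zero entries to stay zero. The first two conditions then define a transportation polytope, all of whose points satisfy the third condition. A vertex of this polytope is integral and has acyclic support. ∎

The forest may be exponentially large, but it can be searched for piece by piece.

**Lemma 2.** *ALLOCATION is in PSPACE.*

*Proof.* In this proof, parameters may be zero. A *cut* replaces one object by two parts with integer parameters. It replaces either an application $(p,q)$ by $(p',q)$ and $(p-p',q)$, or a machine $(P,Q)$ by $(P',Q')$ and $(P-P',Q-Q')$. It then distributes all objects between two new inputs, with one part in each. If both new inputs are feasible, adding their allocations shows that the original is feasible.

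Conversely, let a feasible input have $\Delta\ge6$ objects, and take the forest from Lemma 1. Remove a vertex so that every remaining component has at most $\Delta/2$ vertices. The components can be put into two groups of at most $2\Delta/3$ vertices each. Indeed, the first group can be a single component of size at least $\Delta/3$, or, if there is none, components collected until their total first reaches $\Delta/3$. Cut the removed vertex according to its use by the first group. This gives two feasible inputs with at most $2\Delta/3+1\le5\Delta/6$ objects each.

We can therefore try all cuts of this size recursively, and try all integer allocations once $\Delta<6$. The recursion has depth $O(\log\Delta)$, and each level adds at most one type. So each cut is described by polynomially many bits. ∎

We use three published results.

- **(T1)** Let $X\subseteq\mathbb Z^D$ have entries of absolute value at most $U$, where $U\ge1$. Every nonnegative integer combination of $X$ is such a combination of at most $2D\log_2(4DU)$ elements of $X$ [2].
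- **(T2)** In fixed dimension, the vertices of the integer hull of a rational polytope, and hence an inequality description of that hull, can be computed in polynomial time [5], [6].
- **(T3)** In fixed dimension, integer programming is polynomial [7].

## III. Common memory requirement and few machine types

Assume that all applications have the same memory requirement $q$. Replacing $Q_\tau$ by $\lfloor Q_\tau/q\rfloor$, we may take $q=1$. We say that a machine has $Q_\tau$ *slots*, and we discard machines with no slot.

### A. Pools and plans

Identical machines can be treated as one large machine, at the cost of one slot for each machine after the first. This is the moving-window argument of Shachnai and Tamir [8], which we repeat for completeness.

**Lemma 3.** *Any set of at most $g(\kappa-1)+1$ applications with total load at most $gC$ can be allocated to $g\ge1$ machines with $\kappa$ slots and capacity $C$ each.*

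*Proof.* Add applications of load zero and increase one load, so that both bounds are attained. The case $g=1$ is clear, so let $g\ge2$. The number of applications lies between $g(\kappa-1)$ and $g\kappa$. Hence the $\kappa-1$ smallest loads sum to at most $C$, and the $\kappa$ largest sum to at least $C$.

Sort the loads increasingly and take the first window of $\kappa$ consecutive loads with sum at least $C$. Its first $\kappa-1$ loads sum to at most $C$. Put them on one machine, and fill that machine with a part of the last load in the window. There remain $(g-1)(\kappa-1)+1$ applications with total load $(g-1)C$, and induction applies. ∎

**Example 1.** The machines must be identical. Three applications of load $2$ fit on two 2-slot machines of capacities $3$ and $3$. They do not fit if the capacities are $1$ and $5$, as the second machine can receive at most $4$ units.

We now show that different machine types need to alternate only a bounded number of times. A *pool* is a nonempty set of machines of one type. A *plan* is a rooted forest whose nodes are all the applications and some pairwise disjoint pools. Roots are applications, children of applications are pools, and children of pools are applications.

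Each application $A$ has an integer label $u_A\ge0$, the load it sends to its parent. Roots have $u_A=0$. Each pool $G$ has an integer label $v_G\ge0$, the load it receives from its parent. We require

$$u_A+\sum_{G\text{ child of }A}v_G=p_A \tag{1}$$

for every application. For every pool $G$ of type $\tau$ we require

$$v_G+\sum_{A\text{ child of }G}u_A\le|G|P_\tau,\qquad \#\{\text{children of }G\}\le|G|(Q_\tau-1). \tag{2}$$

The *height* of a plan, or of a subtree, is the largest number of pools on a root-to-leaf path.

**Lemma 4.** *With a common memory requirement, an input that has a plan is feasible. Every feasible input has a plan of height at most $e$.*

*Proof.* By (2) and Lemma 3, each pool $G$ can process $v_G$ units of its parent together with $u_A$ units of each child $A$. By (1), this processes all the load.

Conversely, the forest from Lemma 1 gives a plan whose pools are single machines. Choose a plan with the fewest pools and, subject to that, with the smallest sum of node depths. Consider an upward path

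$$G_1,A_1,G_2,A_2,\dots,G_t,A_t,\qquad t\ge2,$$

in which each node is a child of the next. Write $v_i=v_{G_i}$ and $u_i=u_{A_i}$.

First, $v_1>v_2>\dots>v_t$. Indeed, suppose that $v_i\le v_{i+1}$. Move $G_i$, with its subtree, from $A_i$ to $A_{i+1}$. Raise $u_i$ by $v_i$ and lower $v_{i+1}$ by $v_i$. This preserves (1) and (2) and decreases the sum of depths, a contradiction.

Now suppose that $G_1$ and $G_t$ have the same type. Let $\delta=v_{t-1}-v_t>0$, and modify the plan as follows.

1. Lower $v_1,\dots,v_{t-1}$ by $\delta$, and raise $u_1,\dots,u_{t-2}$ by $\delta$.
2. Move $G_{t-1}$, with its subtree, from $A_{t-1}$ to $A_t$. Raise $u_{t-1}$ by the old value of $v_{t-1}$.
3. Delete the node $G_t$, giving its machines and its children to $G_1$.

After step 2, $G_1$ is no longer below $G_t$, so step 3 yields a forest. All lowered labels are at least $v_t\ge0$.

The changes cancel in (1) for $A_1,\dots,A_{t-1}$, and in (2) for $G_2,\dots,G_{t-1}$. Application $A_t$ exchanges one child with label $v_t$ for another. For the enlarged pool $G_1$, both conditions in (2) are the sums of the old conditions for $G_1$ and $G_t$, because the total load changes by $-\delta-v_t+v_{t-1}=0$.

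We have obtained a plan with fewer pools, a contradiction. Thus the pools on any root-to-leaf path have distinct types. ∎

### B. Deciding whether a plan exists

The *record* of a subtree is a vector in $\mathbb Z^d\times\mathbb Z^e\times\mathbb Z$. It lists the subtree's applications by type, its machines by type, and the label of its root. For a set $X$ of vectors, let $X^*$ be the set of sums of at most $\Delta$ elements of $X$. Repetitions and the empty sum are allowed. Let $\mathbf 1_i$ denote a unit vector. With all variables integer, define $\mathcal G_0=\emptyset$ and

$$\mathcal A_h=\{(x+\mathbf 1_i,\;y,\;p_i-v):\ 1\le i\le d,\ (x,y,v)\in\mathcal G_h^*,\ v\le p_i\},$$

$$\begin{aligned}\mathcal G_{h+1}=\{(x,\;y+g\mathbf 1_\tau,\;v):\ &1\le\tau\le e,\ 1\le g\le\Delta,\ (x,y,u,c)\in(\mathcal A_h\times\{1\})^*,\\ &c\le g(Q_\tau-1),\ 0\le v\le gP_\tau-u\}.\end{aligned}$$

These definitions restate (1) and (2). By induction, a subtree of a plan of height at most $h$ has its record in $\mathcal A_h$ if it is rooted at an application, and in $\mathcal G_h$ if it is rooted at a pool. Conversely, each element of these sets is the record of a labelled tree satisfying (1) and (2). Labels are nonnegative, so root labels that sum to zero are all zero. By Lemma 4, the input is feasible if and only if

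$$\mathcal A_e^*\ \text{ contains some }\ ((n_1,\dots,n_d),y,0)\ \text{ with }\ y\le(m_1,\dots,m_e). \tag{3}$$

To test (3), we eliminate the stars one at a time. A *description of dimension $D$* of a set $X$ consists of a rational polytope $K\subseteq\mathbb R^D$, given by inequalities, and an integer linear map $\pi$ with $X=\pi(K\cap\mathbb Z^D)$.

The next proof keeps one count and one sum for each class of lattice points, as Koana and Kumabe [9] do for bin packing. Its last step is the classical decomposition property of dilated lattice polytopes [10].

**Lemma 5.** *Fix $D\ge1$. From $\Delta$ and a description of $X$ of dimension $D$, one can compute in polynomial time a description of $X^*$ of dimension at most $(D+1)D^D$.*

*Proof.* For $\rho\in\{0,\dots,D-1\}^D$, let $K_\rho$ be the convex hull of $K\cap(\rho+D\mathbb Z^D)$, and ignore the empty ones. Applying (T2) to $(K-\rho)/D$ gives a system $E_\rho z\le b_\rho$ for $K_\rho$. We use variables $z_\rho\in\mathbb Z^D$ and $t_\rho\in\mathbb Z$, the constraints

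$$E_\rho z_\rho\le t_\rho b_\rho,\qquad t_\rho\ge0,\qquad \sum_\rho t_\rho\le\Delta,$$

and the map $\sum_\rho\pi(z_\rho)$. Every element of $X^*$ is obtained by grouping its summands by residue.

For the converse, we show that each integer point $z\in tK_\rho$ is a sum of $t$ integer points of $K_\rho\subseteq K$. This is clear for $t\le1$. For $t\ge2$, Carathéodory's theorem gives $z=\sum_{i=0}^D\alpha_iw_i$, where $w_i\in K\cap(\rho+D\mathbb Z^D)$, $\alpha_i\ge0$ and $\sum_i\alpha_i=t$. Since

$$\sum_i\lfloor D\alpha_i\rfloor>Dt-(D+1)\ge D-1,$$

there are integers $0\le\mu_i\le D\alpha_i$ with sum $D$. The point $w=\sum_i\mu_iw_i/D$ lies in $K_\rho$. It is integral, because the $w_i$ are congruent modulo $D$. Moreover $z-w\in(t-1)K_\rho$, so induction applies. ∎

**Theorem 1.** *With a common memory requirement, ALLOCATION is in NP for every fixed $e$. It is solvable in polynomial time for every fixed $d$ and $e$.*

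*Proof.* All vectors above have polynomially many bits. Append a coordinate that counts summands. By (T1), membership in $X^*$ is then certified by polynomially many elements of $X$, their multiplicities, and their own certificates. For (3), this recursion has depth $O(e)$. The certificate therefore has polynomial size when $e$ is fixed.

Now let $d$ be fixed too. Express the choice of $i$ in $\mathcal A_h$ by 0-1 variables that sum to one. Express the choice of $\tau$ and $g$ in $\mathcal G_{h+1}$ by 0-1 variables $\beta_\tau$ that sum to one, and integers $g_\tau$ with $\beta_\tau\le g_\tau\le\Delta\beta_\tau$. Apart from the stars, all conditions are now linear, and all variables are bounded. Starting from $\mathcal G_0^*=\{0\}$, a total of $2e+1$ applications of Lemma 5 gives a description of $\mathcal A_e^*$. It has constant dimension and is computed in polynomial time. Finally, (T3) decides (3). ∎

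## IV. Common memory requirement and many machine types

Lemma 4 allows one layer for each machine type. We now show that a constant number of additional types can simulate a quantifier.

### A. Quantified sentences as labelled trees

We consider sentences $\Phi$ asserting that

$$a_1\sigma_1+\dots+a_k\sigma_k=0.$$

The $a_j$ are integers written in binary. The variables $\sigma_1,\dots,\sigma_k\in\{-1,1\}$ are quantified in this order, each universally or existentially, and $\sigma_1$ is universal.

Deciding such sentences is PSPACE-hard. In a *subset-sum game*, two players alternately pick one number from each of given pairs $\{b_j,b_j'\}$, and the second player wants the total to be $T$. Deciding the winner is PSPACE-complete [11], [12, Lemma 2]. Index the pairs by $j=2,\dots,k$, and set

$$a_j=b_j-b_j',\qquad a_1=\sum_{j\ge2}(b_j+b_j')-2T.$$

For $\sigma_1=1$, the sentence describes the game. The case $\sigma_1=-1$ is equivalent, by negating all variables.

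We turn the quantifiers, in order, into *steps* $h=1,\dots,H$. An existential variable gives one *fixing* step. A universal variable gives a *forking* step followed by a fixing step. Let $j(h)$ be the variable of step $h$. Put $c_h=2$ for forking steps and $c_h=1$ for fixing steps, and let

$$N_h=c_1\cdots c_h,\qquad N=N_H,\qquad \lambda_h=\begin{cases}N/N_h&\text{for a fixing step,}\\0&\text{for a forking step.}\end{cases}$$

Here $N_0=1$, and $N_h$ is even for $h\ge1$.

Let $\mathcal T$ be the tree of depth $H$ in which every node of depth $h-1$ has $c_h$ children. The edges to these children belong to step $h$. A *labelling* gives each edge a sign $\varepsilon\in\{-1,1\}$ and each leaf a vector $\sigma\in\{-1,1\}^k$. Let $s(z)$ be the sum of the leaf vectors in the subtree of a node $z$.

The labelling is *valid* if every leaf satisfies $\sum_ja_j\sigma_j=0$ and, for each $h$, every node $z$ of depth $h-1$ satisfies

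$$s_{j(h)}(z)=\lambda_h\cdot(\text{sum of the signs on the edges from }z\text{ to its children}). \tag{4}$$

It is *balanced* if the leaf vectors sum to zero and the edge signs of each step sum to zero.

**Lemma 6.** *If $\mathcal T$ has a valid labelling, then $\Phi$ is true. If $\Phi$ is true, then $\mathcal T$ has a valid balanced labelling.*

*Proof.* In a fixing step, $z$ has one child and $\lambda_h$ leaves below it. So (4) says that $\sigma_{j(h)}$ equals the edge sign at all these leaves. In a forking step, the next step makes $\sigma_{j(h)}$ constant below each of the two children, and (4) says that the two constants are opposite. Hence the leaves of a valid labelling are exactly the plays of a winning strategy for the existential player.

If $\Phi$ is true, take a winning strategy for $\sigma_1=1$, and use its negation for $\sigma_1=-1$. Label the leaves by the plays. Label each edge of step $h$ by the value of $\sigma_{j(h)}$ below it. This labelling is valid, and it is balanced because its two halves are negations of each other. ∎

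### B. The reduction

We store the sums from (4) as digits of a single load, with the sum that is tested first in the highest position. Fearnley and Jurdziński [12] use such an encoding for one-counter automata. Here there is no automaton to impose the order of tests, so the capacities must force the whole tree.

Let $B=4HN(1+\sum_j|a_j|)$, $r_0=0$, and $r_h=B^{2h}$ for $h\ge1$. For $s\in\mathbb Z^k$, let

$$W_h(s)=\sum_{g=1}^h s_{j(g)}B^{2g-1}.$$

If all $|s_j|\le N$ and $h\ge1$, then $|W_h(s)|\le2NB^{2h-1}\le r_h/2$. So, for such $s$ and every $h\ge0$,

$$r_h/2\ \le\ r_h-W_h(s)\ \le\ 2r_h\ <\ B^{2h+1}. \tag{5}$$

The input $I(\Phi)$ has unit memory requirements. In the table, $1\le h\le H$, $1\le j\le k$, and $\varepsilon\in\{-1,1\}$.

| Object | Copies | Slots | Load or CPU capacity |
|---|---|---|---|
| application of depth $h-1$ | $N_{h-1}$ | | $c_hB^{2h+1}+r_{h-1}$ |
| application of depth $H$ | $N$ | | $\sum_{j=1}^kB^{2H+1+j}+r_H$ |
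| *link* machine of step $h$, sign $\varepsilon$ | $N_h/2$ | 2 | $B^{2h+1}+r_h-\varepsilon\lambda_hB^{2h-1}$ |
| *token* machine of variable $j$, sign $\varepsilon$ | $N/2$ | 1 | $B^{2H+1+j}+\varepsilon a_jB^{2H+1}+\varepsilon W_H(\mathbf 1_j)$ |

There are $O(k)$ types, and all numbers have $O(k\log B)$ bits. A link of step $h$ has capacity between $B^{2h+1}$ and $2B^{2h+1}$. A token has capacity greater than $3B^{2H+1}$. The signed terms cancel and $c_hN_{h-1}=N_h$, so the total load equals the total capacity. Thus *every feasible allocation fills every machine*.

The *surplus* of a set of applications and machines is its total load minus its total capacity. Its *sign vector* $s$ has as $s_j$ the sum of the signs of its tokens of variable $j$. In particular $|s_j|\le N$. We need two identities, both read off the table.

First, take one application of depth $H$ and, for each $j$, some $t_j$ tokens of variable $j$. The surplus of this set is

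$$B^{2H+1}Z+r_H-W_H(s),\qquad Z=\sum_j(1-t_j)B^j-\sum_ja_js_j. \tag{6}$$

Second, take one application of depth $h-1$ and $t$ links of step $h$, with signs $\varepsilon_1,\dots,\varepsilon_t$. Add $t$ further disjoint sets, of which the $l$-th has sign vector $s^l$ and surplus $r_h-W_h(s^l)$. The union has sign vector $s=\sum_ls^l$ and surplus

$$B^{2h-1}Z+r_{h-1}-W_{h-1}(s),\qquad Z=(c_h-t)B^2+\lambda_h\sum_l\varepsilon_l-s_{j(h)}. \tag{7}$$

**Lemma 7.** *If $\Phi$ is true, then $I(\Phi)$ is feasible. Conversely, every feasible allocation of $I(\Phi)$ determines a valid labelling of $\mathcal T$. Its leaves are the applications of depth $H$, and a leaf with vector $\sigma$ fills exactly one token of each variable $j$, of sign $\sigma_j$.*

*Proof.* Let $\Phi$ be true, and take a valid balanced labelling. Identify applications with nodes, and links with edges of the same step and sign. Let each leaf fill $k$ tokens that spell its vector. Balance guarantees that the numbers of copies match.

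The link above a node $z$ of depth $h$ processes $r_h-W_h(s(z))$ units of $z$. The parent of $z$ fills the rest of this link. Both amounts are nonnegative by (5). Validity gives $Z=0$ in (6) and (7), so every application, including the root, has exactly its load processed.

Now take any feasible allocation. We prove the following claim for $h=H,H-1,\dots,0$.

*The applications of depth at least $h$, the links of steps greater than $h$, and the tokens can be partitioned into $N_h$ clusters such that:*

- *(a) the machines of a cluster host only applications of that cluster;*
- *(b) each cluster forms a validly labelled subtree of $\mathcal T$ rooted at depth $h$, with applications as nodes, links as edges, and the tokens filled by each leaf spelling its vector;*
- *(c) a cluster with sign vector $s$ has surplus $r_h-W_h(s)$.*

The case $h=0$ proves the lemma. As machines are full, the surplus of a set satisfying (a) is exactly the load that its applications place outside the set. In particular, it is nonnegative. If such a surplus has the form (6) or (7), then (5) forces the integer $Z$ to be nonnegative.

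*The case $h=H$.* A token is filled by a single application. That application has depth $H$, since all other loads are at most $3B^{2H+1}$. Group each application of depth $H$ with the tokens it fills. These sets satisfy (a), so each has $Z\ge0$ in (6).

There are $N$ sets, and each variable has $N$ tokens whose signs sum to zero. Hence the values $Z$ sum to zero, and each of them is zero. The digits $1-t_j$ and $\sum_ja_js_j$ have absolute value less than $B$, so they all vanish. This gives (b) and (c).

*From $h$ to $h-1$.* By (c) and (5), each cluster places between $r_h/2$ and $2r_h$ units outside itself. An application of depth at most $h-2$ has load at most $3B^{2h-1}\le2r_h$. A link of step $h$ has two slots and capacity greater than $4r_h$. To be full, it must therefore host an application of depth $h-1$.

By (a), the surplus of a cluster goes to links of steps at most $h$. The links of steps less than $h$ have total capacity less than $2HNB^{2h-1}\le r_h/2$. So each of the $N_h$ clusters has an instance on a link of step $h$. There are $N_h$ such links, and each has only one slot available for this. Consequently, clusters and links of step $h$ are matched one to one. Each link hosts one application of its cluster and one application of depth $h-1$.

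Group each application of depth $h-1$ with the links of step $h$ that host it, and with their clusters. The new sets satisfy (a), so each has $Z\ge0$ in (7). These values sum to zero, because $c_hN_{h-1}=N_h$ and the signs of links and of tokens cancel. Hence each $Z$ is zero. Since

$$\Big|\lambda_h\sum_l\varepsilon_l-s_{j(h)}\Big|\le2N<B^2,$$

we obtain $t=c_h$ and (4). This gives (b) and (c) for $h-1$. ∎

Lemmas 2, 6 and 7 together give the following.

**Theorem 2.** *When the numbers of types are part of the input, ALLOCATION is PSPACE-complete, even with unit memory requirements and at most two slots per machine.*

## V. Identical machines

### A. Arbitrary memory requirements

We return to the model of [1]. Call an application *heavy* if $q_i>Q/2$, and *light* otherwise. Two heavy instances never share a machine, so heavy applications can make identical machines behave like machines of different types.

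**Theorem 3.** *On identical machines, ALLOCATION is PSPACE-complete. This holds in each of the following cases:*

1. *$Q\ge3$ is any fixed integer, all $q_i\in\{1,Q-1\}$, and all $p_i\le2P$;*
2. *$Q=5$, all $q_i\in\{1,3,4\}$, and all $p_i\le P$.*

*On identical machines with $Q\le2$, the problem is in NP.*

*Proof.* Membership in PSPACE is Lemma 2. For hardness, keep the applications of $I(\Phi)$ as light ones, and let $P$ exceed all loads and capacities of $I(\Phi)$. For each machine of $I(\Phi)$, with $\kappa\in\{1,2\}$ slots and capacity $C$, introduce, depending on the case:

1. $\kappa$ machines and a heavy application with memory $Q-1$ and load $\kappa P-C$;
2. one machine and a heavy application with memory $5-\kappa$ and load $P-C$.

This is done type by type, in polynomial time.

In case 1, the heavy application has load greater than $(\kappa-1)P$, so it needs at least $\kappa$ machines. Counting machines shows that it uses exactly $\kappa$, and that every machine hosts a heavy instance. Each of these $\kappa$ machines has room for one light instance, and their light loads sum to at most $C$. Conversely, as $C<P$, any $\kappa$ light loads with sum at most $C$ fit and leave room for the heavy application.

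In case 2, each heavy application uses exactly one machine, and there are no other machines. It leaves $\kappa$ slots and capacity $C$. In both cases, the new input is feasible if and only if $I(\Phi)$ is.

Finally, let $Q\le2$, and assume that all $q_i\le Q$. An application with $q_i=2$ shares no machine, so we set aside $\lceil p_i/P\rceil$ machines for it. Theorem 1 with $e=1$ applies to the rest. ∎

Unless NP = PSPACE, there is therefore no way to certify feasibility with polynomial size and polynomial checking time.

### B. The number of configurations

For tables of configurations, we need no complexity assumption. In the single-instanced model, (T1) bounds the size of the smallest table by a polynomial in the input length. With divided loads, no such bound holds.

**Theorem 4.** *For every $k\ge1$, there is a feasible input on identical machines with $Q=3$, $O(k)$ application types and $O(k^2)$-bit numbers, in which every feasible allocation has at least $2^{(k-1)/16}-1$ distinct instance loads. Every feasible allocation thus uses $2^{\Omega(k)}$ configurations.*

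*Proof.* Let all $k$ variables of $\Phi$ be universal, and let all $a_j=0$. Then $\Phi$ is true, $H=2k$, $N=2^k$ and $\log B=O(k)$. Apply case 1 of Theorem 3 with $Q=3$, and take any feasible allocation.

By Lemma 7 and the proof of Lemma 6, the $N$ applications of depth $H$ carry all the vectors $\sigma\in\{-1,1\}^k$. The one with vector $\sigma$ places $r_H-W_H(\sigma)$ units on machines that simulate links. These $N$ amounts are pairwise distinct.

There are $\sum_{h\ge1}N_h<4N$ links, so those machines host fewer than $8N$ light instances. Hence at least $N/2$ of the amounts are sums of at most $16$ instance loads. If $R$ distinct instance loads occur, then $(R+1)^{16}\ge2^{k-1}$. The last statement follows because a configuration contains at most three loads. ∎

### C. Few heavy types

The reduction needs many types of heavy applications. The next class contains all inputs from case 2 of Theorem 3, so it is PSPACE-complete when the number of types is unrestricted.

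**Theorem 5.** *Consider identical machines with arbitrary $Q$. Suppose that light applications have a common memory requirement, and that heavy applications have loads at most $P$. Then ALLOCATION is in NP for every fixed number of heavy types, and polynomial for every fixed $d$.*

*Proof.* Suppose that a heavy application $A$ has loads $x,x'>0$ on machines $M,M'$. Let $\ell$ be the light load of $M$. Move the load $x'$ to $M$, and move $\min\{x',\ell\}$ units of light load from $M$ to $M'$.

The load of $M$ becomes $\max\{x+\ell,x+x'\}\le P$, and the load of $M'$ does not grow. The memory use of $M$ does not grow either. Machine $M'$ frees $q_A$ units of memory and needs at most $Q-q_A<q_A$ new ones. Repeating this, we may assume that every heavy application has a single instance.

Reject if some $q_i>Q$, or if there are more than $m$ heavy applications. Otherwise, place them on separate machines. This leaves one machine type $(P-p_i,Q-q_i)$ for each heavy type, and one type for the untouched machines. Discard types with no copies or no remaining capacity, and apply Theorem 1 to the light applications. ∎

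## VI. Related work

**Divided loads.** The closest work is [1]. It introduces the model, solves the case of one application type, and proves NP-hardness for explicitly listed applications. With unit memory requirements on identical machines, the model is bin packing with splittable items and cardinality constraints. Chung et al. [3] and Epstein and van Stee [4] study its hardness and approximation, and Epstein, Levin and van Stee [13] give approximation schemes. Jansen, Lassota and Maack [14] approximate the balancing version.

Machines with different capacities and slot counts appear in the work of Shachnai and Tamir [8] and of Beaumont et al. [15], who give exact algorithms for special cases or with additional slots. To our knowledge, the exact complexity of these problems with several types and binary multiplicities has not been determined before.

**Binary multiplicities.** Clifford and Posner [16] study this encoding for parallel machines. Eisenbrand and Shmonin [2] place bin packing in NP, and makespan minimization on unrelated machines is in NP as well [17]. Goemans and Rothvoß [18] show that bin packing is polynomial for a fixed number of item types, and Koana and Kumabe [9] show that it is fixed-parameter tractable.

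These results treat a solution as a sum of independent machine configurations. Divided applications couple the machines, and Lemma 4 bounds the depth of this coupling when the memory requirement is common. Bin packing can need a number of configurations exponential in the number of types [19], but by (T1) that number is still polynomial in the input length. The bound of Theorem 4 is superpolynomial in the input length.

**Techniques.** Subset-sum games come from Travers [11] and from Fearnley and Jurdziński [12]. The latter also check that a strategy is consistent by counting its plays in stacked digits, and we borrow this idea. Haase and Zetzsche [20] study nested stars in existential Presburger arithmetic and prove NP-completeness for fixed nesting depth. Given Lemma 4, our NP bound is an instance of the same phenomenon.

## VII. Conclusions

With binary multiplicities, the freedom to divide CPU load moves allocation on identical machines from NP to PSPACE-complete. The change happens at memory capacity three, and feasible allocations may then need exponentially many configurations. With a common memory requirement, the number of machine types bounds how deeply divided applications must be nested. This gives short certificates for a fixed number of machine types, and a polynomial algorithm when the number of application types is also fixed.

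Our lower bounds concern exact feasibility and use large numbers, so they do not rule out good approximations. We leave open whether ALLOCATION is polynomial for every fixed number of types when memory requirements are unrestricted. The merging step of Lemma 4 does not extend directly, because a slot freed by one application may be too small for another.
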